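\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\optm}{\mathsf{OPT}_{\mathrm{mix}}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\Reach}{R_{\mathrm{each}}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Containing Cascading Attacks with Shared Resources\\ on Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a defender who distributes a resource over the $n$ nodes of a network, where resource placed at a node also benefits its neighbors.
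In the model of Li, Tran-Thanh and Wu an attack travels at most one hop.
We remove this restriction, so that the attack spreads until it meets sufficiently defended nodes.
On general networks the resulting problem is as hard as minimum label cut, and no polylogarithmic resource augmentation suffices unless $\mathsf{P}=\mathsf{NP}$.
We show that this barrier disappears on planar networks, and on all networks that exclude a fixed minor.
On such networks, for arbitrary sharing weights, requirements and values, we compute in polynomial time a deterministic allocation of $O(\varepsilon^{-1}\log n)\cdot R$ resource whose loss is within a factor $1+\varepsilon$ of the best randomized defense with resource $R$.
The loss may be the largest or the total value reached by the attack.
The algorithm rests on an approximate max-flow min-cut theorem for shared resources on these networks: intercepting all attack routes at once costs $O(\log n)$ times as much as intercepting each route with probability $1/2$.
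This bound, and hence our LP rounding, is tight already on networks of treewidth at most six.
\end{abstract}

\section{Introduction}

Two network effects shape many security problems.
A defending unit helps the places around it, and an attack that is not stopped moves on to the places around it.
Li, Tran-Thanh and Wu~\cite{LTW20} put both effects in one model.
They handle sharing alone by linear programming, spreading alone by maximum flow, and the two together by an algorithm that uses twice the optimal resource.
Their attack, however, ends after one hop, whether or not anyone is there to stop it.

\begin{example}
	A livestock disease appears at one farm in a road network.
	A veterinary team stationed in a town also serves the adjacent towns, less efficiently.
	The disease passes through every town whose total coverage is too low, and can reach a valuable herd far from where it started.
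	The defender needs a closed cordon, and a long cordon served by a few well-placed teams may be cheaper than a short one.
\end{example}

With one hop, every requirement on the defender involves at most two nodes.
With a full cascade, the defender must hit every long route, and the cost of a cordon is not the sum of the costs of its nodes.
In this paper we ask two questions.
\begin{itemize}
	\item Can a cascade be contained efficiently when resources are shared?
	\item How much of the max-flow min-cut theorem survives sharing?
\end{itemize}
Known results give negative answers on arbitrary networks.
Sharing between neighbors is most natural on spatial networks, and we give positive answers on every class of networks that excludes a fixed minor.
This includes planar networks and networks of bounded genus or bounded treewidth.

\subsection{Related Work}

Security games in which a resource protects neighboring targets were studied by Gan et al.~\cite{GAV15}.
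Following~\cite{LTW20}, Bai et al.\ considered mixed strategies~\cite{Bai22} and contagious attacks~\cite{Bai21}.
In~\cite{Bai21} the attack reaches all nodes within a given distance regardless of the defense, so no cut has to be found.
Models in which defended nodes do stop an infection, such as~\cite{ACY06,HKPS05}, charge separately for each protected node or edge.

Cuts with shared costs have been studied as cooperative cuts~\cite{JB14} and as minimum label $s$-$t$ cuts.
Zhang et al.~\cite{ZCTZ11} gave an $O(\sqrt m)$-approximation for label cut on $m$ edges, and an almost polynomial hardness factor.
Zhang and Tang~\cite{ZT19} showed that the LP that counts each label once per path has integrality gap $\Omega(m^{1/3-\epsilon})$.
Our LP generalizes theirs.

The closest positive result we know is by Korchemna et al.~\cite{KLSSX24}.
They round fractional separators with an $O(\log n)$ loss, in any graph, when the nodes served by each resource form a \emph{clique}.
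Their rounding uses the fact that these nodes are at nearly the same distance from the source.
This fails for the neighbors of a well-defended node.
Chudnovsky et al.~\cite{CCAL26} round a related LP for layered set families, and Liu~\cite{Liu26} proves an unweighted Menger-type theorem for separators covered by balls in minor-free graphs.
Kumar et al.~\cite{KLSS21} give a constant-factor approximation for finding a \emph{path} that meets few connected obstacles in the plane.
We are not aware of an earlier polylogarithmic approximation for the problem of this paper on minor-free networks.

\subsection{Our Results}

We consider a \emph{max model} and a \emph{sum model}, in which the attacker gains the largest and the total value of the nodes it damages, respectively.
Let $\opt(R)$ be the best defending result of a pure strategy with resource $R$.
Let $\optm(R)\le\opt(R)$ be the corresponding value for mixed strategies with expected resource $R$ (see Section~\ref{sec:model}).
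The notation $O_h(\cdot)$ hides factors that depend only on $h$.

\begin{theorem}[Approximation Algorithm]\label{th:alg}
	Fix $h$.
	Given a $K_h$-minor-free network, $R\ge0$ and $\varepsilon\in(0,1]$, one can compute, in either model, a pure strategy with resource $O_h(\varepsilon^{-1}\log n)\cdot R$ and defending result at most $(1+\varepsilon)\optm(R)$.
	In the max model one can also compute a pure strategy with resource $O_h(\log n)\cdot R$ and defending result at most $\opt(R)$.
	The algorithms are deterministic, and their running time is polynomial in the input size and $1/\varepsilon$, with an exponent that depends on $h$.
\end{theorem}

Call a route \emph{harmful} if the attacker gains a positive value by following it.
Let $\Rall$ be the resource needed to intercept all harmful routes.
Let $\Reach$ be the expected resource that a mixed strategy needs to intercept each harmful route with probability at least $1/2$.
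The first is the cost of stopping a cascade, while the second suffices against an intruder who must choose one route in advance.
Without sharing, and with one origin and one destination, the max-flow min-cut theorem gives $\Rall\le2\Reach$.

\begin{theorem}[Flow-Cut Gap]\label{th:gap}
	Every $K_h$-minor-free network satisfies $\Rall\le O_h(\log n)\cdot\Reach$.
	There are arbitrarily large networks of treewidth at most $6$, with one origin and one destination, in which $\Rall/\Reach=\Omega(\log n)$.
\end{theorem}

The same networks give an $\Omega(\log n)$ integrality gap for our LP.
This limits algorithms based on that LP, and is not a computational hardness result.
Some restriction on the network is necessary, as a direct reduction from label cut shows.

\begin{theorem}[General Networks]\label{th:hard}
	Fix $\gamma>0$.
	Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm for general networks uses resource $2^{\log^{1-\gamma}n}\cdot R$ and achieves a defending result within any finite factor of $\opt(R)$.
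\end{theorem}

The main step is a rounding procedure that separates two sets of nodes (Lemma~\ref{lem:two}).
It repeatedly halves the region in which the cut is to be placed.
In each connected piece of the region, the excluded minor lets us afford all but a constant number of the resources on which the fractional solution relies heavily.
We give up on these exceptions and let the attacker pass them for free, which shortens the piece by only an $O(1/\log n)$ fraction.
Only a constant number of exceptions must be remembered at a time, so the procedure runs in polynomial time.
We then pass from two sets to arbitrary values by adapting the decomposition of Klein, Plotkin and Rao~\cite{KPR93}.

\section{Model Description}\label{sec:model}

The network is an undirected graph $G=(V,E)$ with $n\ge2$ nodes.
Each edge has a weight $w_{uv}\ge0$, and each node has thresholds $0\le\lb_u\le\ub_u$.
For all $u,v\in V$, a value $g_{uv}\ge0$ gives the loss when an attack that starts at $u$ damages $v$.
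All numbers are rational.

\begin{definition}[Pure Strategy~\cite{LTW20}]
	A \emph{pure strategy} is a vector $r\in\mathbb{R}^V_{\ge0}$.
	It uses resource $|r|:=\sum_u r_u$, and gives node $u$ the \emph{defending power} $p_u:=r_u+\sum_{v:uv\in E}w_{uv}r_v$.
\end{definition}

\begin{definition}[Cascade]
	A \emph{route} from $u$ to $v$ is a $u$-$v$ path, possibly a single node.
	It \emph{succeeds} if $p_c<\ub_c$ for every node $c$ on it and $p_v<\lb_v$.
	Otherwise it is \emph{intercepted}.
	An attack at $u$ \emph{damages} $v$ if some route from $u$ to $v$ succeeds.
\end{definition}

Let $S_u$ be the set of nodes damaged by an attack at $u$.
The \emph{gain} of this attack is $\max_{v\in S_u}g_{uv}$ in the max model and $\sum_{v\in S_u}g_{uv}$ in the sum model, and is $0$ if $S_u=\emptyset$.
The \emph{defending result} is the largest gain over all $u$.
The model of~\cite{LTW20} is obtained from the max model by setting $g_{uu}=g_u$ and $g_{uv}=g'_u\le g_u$ for $v\ne u$, and allowing only routes with at most one edge.

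A \emph{mixed strategy} is a finitely supported distribution over pure strategies.
Its defending result is the largest expected gain over all $u$.
We let $\optm(R)$ be the infimum of this result subject to $\mathbb{E}|r|\le R$.
A route from $u$ to $v$ is harmful if $g_{uv}>0$.

Except in Section~\ref{sec:hard}, $G$ has no $K_h$ minor, where $h\ge3$ is fixed.
By~\cite{Kos84,Tho84} there is a positive integer $d=O(h\sqrt{\log h})$ such that every simple minor of $G$ on $k$ nodes has at most $dk$ edges.
We set
\[
b:=2d+1,\qquad f:=8d,
\]
and write $\xi^+$ for $\max\{\xi,0\}$.

\section{Separating Two Sets of Nodes}\label{sec:two}

We begin with the special case in which one given set has to be cut off from another.
The general algorithm uses it as a subroutine.

\subsection{Na\"{i}ve Attempts}

One may ignore sharing and choose a minimum node cut.
Suppose that the attack must cross two bundles of parallel nodes with unit thresholds.
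The first has $m$ nodes, all served with weight $1$ by a common neighbor of threshold $0$.
The second has $m-1$ nodes and no such neighbor.
A minimum node cut picks the second bundle and pays $m-1$, although one unit suffices.

One may instead require $\sum_{v\in P}p_v/\ub_v\ge1$ on every route $P$, and round.
If the $m$ nodes with a common neighbor are placed in series, then $1/m$ units satisfy this requirement, although one unit is needed.
A useful relaxation must therefore count each resource once per route.
Lengths are then no longer additive.
Moreover, one resource can serve nodes at many distances from the origin, so a cut at a random distance may pay for it far too often.

\subsection{Hubs and Prices}

We first give each vertex a single threshold.
The graph $G'$ is the subgraph of $G$ induced by the nodes with $\ub_v>0$, together with a new leaf $\hat v$ attached to each $v$ with $\lb_v>0$.
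It has $N\le2n$ \emph{vertices} and no $K_h$ minor.
The vertices $v$ and $\hat v$ have thresholds $\ub_v$ and $\lb_v$, and each is \emph{secured} if $p_v$ reaches its threshold.
An attack at $u$ damages $v$ if and only if $G'$ has a $u$-$\hat v$ path with no secured vertex.

Next we arrange that a vertex is defended by one node at a time, using a standard orientation argument.
By repeatedly deleting a node of degree at most $2d$, orient $G$ so that all out-degrees are at most $2d$.
Let $I(v)$ consist of $v$ and its in-neighbors, and let $w^*_v:=\max_{c\in I(v)}w_{vc}$, where $w_{vv}:=1$.

\begin{definition}[Hubs and Purchases]
	Let $a\in\{v,\hat v\}$ be a vertex with threshold $\theta$.
	Its set $\Gamma(a)$ of \emph{hubs} contains $v$, with \emph{price} $z(a,v):=\theta/w^*_v$, and each out-neighbor $c$ of $v$ with $w_{vc}>0$, with price $z(a,c):=\theta/w_{vc}$.
	A \emph{purchase} is a vector $x\in\mathbb{R}^V_{\ge0}$.
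	It has cost $|x|$, and it \emph{blocks} $a$ if $x_c\ge z(a,c)$ for some $c\in\Gamma(a)$.
	It blocks a path if it blocks one of its vertices.
\end{definition}

Note that $|\Gamma(a)|\le b$.
For a vertex set $K$, let $\Gamma(K):=\bigcup_{a\in K}\Gamma(a)$.

\begin{lemma}\label{lem:trans}
	(i) For every pure strategy $r$, some purchase of cost at most $b^2|r|$ blocks all vertices secured by $r$.
	(ii) From every purchase $x$ one can compute a pure strategy with resource $2|x|$ that secures all vertices blocked by $x$.
\end{lemma}
\begin{proof}
	(i) Let $x_v:=b\sum_{c\in I(v)}r_c$.
	Each node lies in at most $b$ of the sets $I(v)$, so $|x|\le b^2|r|$.
	Write $p_v$ as a sum of at most $b$ terms, one for $I(v)$ and one for each out-neighbor.
	If $p_v\ge\theta$, then some term is at least $\theta/b$.
	If it is the first, then $w^*_vx_v\ge\theta$.
	Otherwise $w_{vc}x_c\ge b\,w_{vc}r_c\ge\theta$ for an out-neighbor $c$.

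	(ii) For each $v$, place $x_v$ at $v$ and another $x_v$ at a node of $I(v)$ that attains $w^*_v$.
\end{proof}

A hub can serve many disjoint connected sets.
The next lemma shows that this double counting is bounded once each set drops its $f$ most expensive hubs.

\begin{lemma}\label{lem:sparse}
	Let $L_1,\dots,L_m$ be disjoint connected vertex sets of $G'$, let $H_i\subseteq\Gamma(L_i)$, and let $\pi:V\to\mathbb{R}_{\ge0}$.
	Obtain $H'_i$ from $H_i$ by deleting $\min\{f,|H_i|\}$ hubs of largest $\pi$-value.
	Then
	\[
	\sum_i\sum_{c\in H'_i}\pi(c)\le(8d+2)\sum_{c\in V}\pi(c).
	\]
\end{lemma}
\begin{proof}
	Fix $\kappa\ge0$.
	Let $A:=\{c:\pi(c)>\kappa\}$ and $n_i:=|\Gamma(L_i)\cap A|$.
	Let $T:=\{i:n_i>f\}$ and $W:=\sum_{i\in T}n_i$.
	Since $|H'_i\cap A|=(|H_i\cap A|-f)^+$, we have $\sum_i|H'_i\cap A|\le W$.
	It suffices to prove $W\le(8d+2)|A|$ and integrate over $\kappa$.

	For $i\in T$, the set $L_i$ is not a single vertex, because $b\le f$.
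	So it contains $v$ whenever it contains $\hat v$.
	Hence $L_i\cap V$ is connected in $G$, and every hub of $L_i$ belongs to it or is adjacent to it.
	Select each $i\in T$ independently with probability $1/2$.
	Form a minor of $G$ by contracting each selected set $L_i\cap V$, keeping the nodes of $A$ outside these sets, and deleting all other nodes.

	At least $W-|A|$ pairs $(i,c)$ have $i\in T$ and $c\in(\Gamma(L_i)\cap A)\setminus L_i$.
	For such a pair, with probability at least $1/4$, the index $i$ is selected and $c$ is kept.
	The pair then gives its own edge of the minor.
	Thus $W-|A|\le4d(|T|+|A|)$.
	As $|T|\le W/(8d)$, the bound follows.
\end{proof}

\subsection{Rounding a Fractional Purchase}

\begin{definition}[Fractional Purchase]
	A \emph{fractional purchase} $y$ gives each hub $c$ a nonincreasing function $y_c:(0,\infty)\to[0,1]$.
	If $z_1<\dots<z_k$ are the prices of $c$ and $z_0=0$, then $y_c$ is constant on each $(z_{i-1},z_i]$ and zero beyond $z_k$.
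	Let $y(a,c):=y_c(z(a,c))$ for $c\in\Gamma(a)$, and $y(a,c):=0$ otherwise.
	For a vertex set $P$, let $y(P,c):=\max_{a\in P}y(a,c)$.
	Define
	\[
	\vol(y):=\sum_c\int_0^\infty y_c(z)\,dz,\qquad \len(P):=\sum_c y(P,c).
	\]
\end{definition}

Both quantities are linear in $y$, since $y(P,c)$ is the value of $y_c$ at the lowest price of $c$ on $P$.
A random purchase $x$ induces a fractional purchase through $y(a,c)=\Pr[x_c\ge z(a,c)]$.
It satisfies
\begin{equation}\label{eq:random}
\vol(y)\le\mathbb{E}|x|,\qquad \Pr[x\text{ blocks }P]\le\len(P).
\end{equation}

Let $\pi_\eta(c)$ be the largest price $z$ of $c$ with $y_c(z)>\eta$, or $0$ if there is none.
Paying $\pi_\eta(c)$ at $c$ blocks every vertex $a$ with $y(a,c)>\eta$.
The function $\eta\mapsto\pi_\eta(c)$ is nonincreasing and has the same integral as $y_c$.
Hence, for every $\eta>0$,
\begin{equation}\label{eq:layers}
\sum_{j\ge0}2^{-j}\sum_c\pi_{2^{-j}\eta}(c)\le\frac{2\vol(y)}{\eta}.
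\end{equation}

\begin{lemma}[Separation]\label{lem:two}
	Let $F$ be a subgraph of $G'$, let $X,Y\subseteq V(F)$, let $y$ be a fractional purchase, and let $\delta\in(0,1]$.
	In polynomial time one can find either an $X$-$Y$ path $P$ in $F$ with $\len(P)\le\delta$, or a purchase of cost $O_h(\log n)\cdot\vol(y)/\delta$ that blocks all $X$-$Y$ paths in $F$.
\end{lemma}

The rest of this section proves the lemma.

\paragraph{Scales.}
Replace by zero all values of $y$ that are at most $\tau:=\delta/(2bN)$.
This does not increase the volume, and it shortens each path by at most $\delta/2$.
From now on $y$ denotes the modified solution.
Let $J:=\lceil\log_2(2bN)\rceil$, and for $0\le j\le J$ let
\[
\eta_j:=\frac{2^{-j}\delta}{8J(4b+f)},\qquad
\delta_j:=2^{-j}\cdot\frac{\delta}{2}\Big(1-\frac{j}{2J}\Big).
\]
Then $\eta_J\le\tau$, all $\delta_j$ are positive, and
\begin{equation}\label{eq:delta}
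\delta_{j+1}=\delta_j/2-(4b+f)\eta_j.
\end{equation}

\paragraph{Distances with Credit.}
A \emph{credit} is a vector $q\in\{0,\eta_0,\dots,\eta_J\}^V$ with at most $f$ nonzero entries.
There are polynomially many credits.
Let $\len_q(P):=\sum_c(y(P,c)-q_c)^+$.
We compute numbers $D_q(a,a')\in[0,\infty]$, for all credits $q$ and all $a,a'\in V(F)$, that satisfy
\begin{align}
D_q(a,a')&\le\len_q(\{a,a'\})\qquad\text{if }a=a'\text{ or }aa'\in E(F),\label{eq:D1}\\
D_q(a,a'')&\le D_q(a,a')+D_q(a',a''),\label{eq:D2}\\
D_q(a,a')&\le D_{q'}(a,a')+\textstyle\sum_c(q'_c-q_c)^+.\label{eq:D3}
\end{align}
We use Knuth's generalization of Dijkstra's algorithm~\cite{Knu77}.
Initialize the entries by~\eqref{eq:D1}, and all others by $\infty$.
Repeatedly fix a smallest unfixed entry, and lower the unfixed entries by those rules~\eqref{eq:D2} and~\eqref{eq:D3} whose right-hand sides use only fixed entries.
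Each right-hand side is at least every entry that it uses.
So entries are fixed in nondecreasing order, and all rules hold at the end.

The function $\len_q$ is monotone and subadditive, and $\len_q(P)\le\len_{q'}(P)+\sum_c(q'_c-q_c)^+$.
Therefore, with every finite entry we can maintain an $a$-$a'$ path $P$ in $F$ with $\len_q(P)\le D_q(a,a')$.
For sets, $D_q$ denotes the minimum over pairs, with $\min\emptyset=\infty$.
If $D_0(X,Y)<\delta/2$, we return the stored path.
So assume $D_0(X,Y)\ge\delta/2=\delta_0$.

\paragraph{Tasks.}
A \emph{task of level $j$} is a tuple $(K,A,B,q)$, with $A,B\subseteq K\subseteq V(F)$ and a credit $q$, such that
\begin{enumerate}
	\item[(T1)] $y(a,c)\le\max\{q_c,\eta_j\}$ for all $a\in K$ and all $c$;
	\item[(T2)] $D_q(A,B)\ge\delta_j$.
\end{enumerate}
To \emph{solve} it is to block all $A$-$B$ paths in $F[K]$.
We start by paying $\pi_{\eta_0}(c)$ at every hub $c$.
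If $K$ is the set of unblocked vertices of $F$, it remains to solve the task $(K,X\cap K,Y\cap K,0)$ of level $0$.

A task of level $J$ is already solved.
Indeed, every nonzero value of $y$ exceeds $\eta_J$, so (T1) gives $\len_q(K)=0$.
An $A$-$B$ path in $F[K]$ would give $D_q(A,B)=0$ by~\eqref{eq:D1} and~\eqref{eq:D2}, contrary to (T2).

\paragraph{Halving a Task.}
Consider a task of level $j<J$.
Let $\phi(a):=D_q(A,a)$ and $\sigma:=2b\eta_j$.
By (T1), any two vertices of $K$ together have $\len_q$ at most $\sigma$.
So $\phi\le\sigma$ on $A$, and $\phi(a')\le\phi(a)+\sigma$ for every edge $aa'$ of $F[K]$.
Also $\phi\ge\delta_j$ on $B$, and $\sigma<\delta_j/2$ by~\eqref{eq:delta}.
Choose $\theta\in\{0,\delta_j/2\}$, and let
\begin{align*}
Z&:=\{a\in K:\theta\le\phi(a)<\theta+\delta_j/2\},\\
A'&:=\{a\in Z:\phi(a)\le\theta+\sigma\},\\
B'&:=\{a\in Z:\phi(a)\ge\theta+\delta_j/2-\sigma\}.
\end{align*}
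Every $A$-$B$ path in $F[K]$ contains an $A'$-$B'$ path in $F[Z]$.
To find it, stop just before the first vertex with $\phi\ge\theta+\delta_j/2$, and take the longest final segment inside $Z$.
By~\eqref{eq:D2}, we have $D_q(A',B')\ge\delta_j/2-2\sigma$.

Call each component $L$ of $F[Z]$ a \emph{piece of level $j+1$}, and treat it as follows.
\begin{enumerate}
	\item Let $H:=\{c:y(L,c)>\eta_{j+1}\}$, and let $Q$ consist of $\min\{f,|H|\}$ hubs of $H$ with largest $\pi_{\eta_{j+1}}$.
	\item Pay $\pi_{\eta_{j+1}}(c)$ at every $c\in H\setminus Q$. Let $K'$ be the set of vertices of $L$ that these payments do not block.
	\item Let $q'_c:=\max\{q_c,\eta_j\}$ for $c\in Q$, and $q'_c:=0$ otherwise. Solve $(K',A'\cap K',B'\cap K',q')$ recursively.
\end{enumerate}
The new tuple is a task of level $j+1$.
For $c\in Q$, condition (T1) is inherited.
For $c\notin Q$, no vertex $a\in K'$ has $y(a,c)>\eta_{j+1}$.
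Finally $\sum_c(q'_c-q_c)^+\le f\eta_j$, so~\eqref{eq:D3} and~\eqref{eq:delta} give
\[
D_{q'}(A',B')\ge\delta_j/2-2\sigma-f\eta_j=\delta_{j+1}.
\]
Every $A'$-$B'$ path in $F[Z]$ lies in one piece, and is blocked in step~2 or in step~3.
So both choices of $\theta$ solve the task.

\paragraph{Cost and Running Time.}
Expand the recursion for both choices of $\theta$ in every task.
The two choices give disjoint subsets of $K$.
By induction, all pieces of one level in the whole recursion are pairwise disjoint, and there are at most $NJ$ pieces in total.
By Lemma~\ref{lem:sparse}, the payments of all pieces of level $j$ add up to at most $(8d+2)\sum_c\pi_{\eta_j}(c)$.

Suppose that every task chooses $\theta$ uniformly and independently.
Then each piece of level $j$ is used with probability $2^{-j}$.
By~\eqref{eq:layers}, the expected cost, including the initial payment, is at most
\[
(8d+2)\sum_{j=0}^J2^{-j}\sum_c\pi_{\eta_j}(c)\le\frac{2(8d+2)\vol(y)}{\eta_0}=O_h(\log n)\cdot\frac{\vol(y)}{\delta}.
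\]
Taking the cheaper choice in every task, from the bottom up, costs no more than this.
This completes the proof of Lemma~\ref{lem:two}.

\section{Hardness Results}\label{sec:hard}

Extra resource is needed even on stars.
Given a graph, form a star whose leaves are its vertices.
Give the leaves both thresholds $1$, the center both thresholds $n$, and all edges weight $0$.
Let $g_{uv}=1$ if $uv$ is an edge of the given graph, and $0$ otherwise.
Then $\Rall$ is the size of a minimum vertex cover, so deciding whether $\opt(R)=0$ is $\mathsf{NP}$-hard.
For general networks we reduce from the following problem.

\begin{definition}[Label Cut]
	We are given a graph $H$ with terminals $s,t$, in which each edge has a label and each label $\ell$ has a cost $k_\ell>0$.
	A \emph{label cut} is a set of labels whose edges together separate $s$ from $t$.
	The goal is to find a label cut of minimum cost.
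\end{definition}

Zhang et al.~\cite{ZCTZ11} proved that, for unit costs and any constant $c<1/2$, it is $\mathsf{NP}$-hard to approximate this problem within $2^{(\log I)^{1-1/(\log\log I)^c}}$, where $I$ is the input length.

\paragraph{Reduction.}
We build a network $\mathcal{N}(H)$.
Let $M:=\sum_\ell k_\ell$, and give the nodes of $H$ the threshold $\ub=M$.
Subdivide each edge of label $\ell$ by a \emph{gate} with $\ub=k_\ell$, and give the two resulting edges weight $0$.
For each label add a \emph{label node} with $\ub=0$, joined to the gates of that label by edges of weight $1$.
Let $\lb_t=M$ and $g_{st}=1$.
All other lower thresholds and values are $0$.

We claim that $\Rall$ equals the minimum cost of a label cut.
Routes through label nodes are always intercepted.
So placing $k_\ell$ on the label node of each label $\ell$ in a cut intercepts all harmful routes.
Conversely, let $r$ have defending result $0$.
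If $|r|\ge M$, then the set of all labels is a cut of cost at most $|r|$.
Otherwise no node of $H$ is secured, so the labels that have a secured gate form a cut.
For each such label $\ell$, its label node and its gates hold at least $k_\ell$ resource.
These sets of nodes are disjoint, so the cut costs at most $|r|$.

Now take unit costs, and run an algorithm as in Theorem~\ref{th:hard} for $R=0,1,\dots,M$.
For $R=\Rall$ it must return a strategy with result $0$, which gives a label cut of cost at most $2^{\log^{1-\gamma}n}\Rall$.
Since $n=O(I)$, this beats the hardness factor above for large $I$, which proves Theorem~\ref{th:hard}.

In the other direction, we may apply Theorem~\ref{th:alg} to $\mathcal{N}(H)$ and find $R$ by doubling.

\begin{corollary}
	For fixed $h$, weighted label cut has a polynomial-time $O_h(\log n)$-approximation on instances $H$ for which $\mathcal{N}(H)$ has $n$ nodes and no $K_h$ minor.
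\end{corollary}

\section{Resource Augmentation Algorithms}\label{sec:approx}

We now allow arbitrary values $g_{uv}$.
We first break the network into components of small diameter, and then use this decomposition to round an LP.

\subsection{Decomposing the Network}

\begin{lemma}[Decomposition]\label{lem:dec}
	Given a fractional purchase $y$ and $\epsilon\in(0,1]$, one can compute in polynomial time a purchase $x$ of cost $O_h(\epsilon^{-1}\log n)\cdot\vol(y)$ with the following property.
	For any two vertices joined by a path that $x$ does not block, one can compute a path $P$ in $G'$ between them with $\len(P)\le\epsilon$.
\end{lemma}

The proof follows the chopping argument of~\cite{KPR93}; see~\cite{Lee17,DRSW26} for its use with overlapping connected regions.
We give the details because $\len$ is not additive and we do not control where Lemma~\ref{lem:two} places its cuts.

\paragraph{Hops.}
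Let $\delta:=\epsilon/(82h^2)$.
Pay $\pi_{\delta/(2b)}(c)$ at every hub, which costs $O_h(\vol(y)/\delta)$ by~\eqref{eq:layers}.
Let $G_0$ be the subgraph of $G'$ induced by the unblocked vertices.
Every vertex and every edge of $G_0$ has length at most $\delta$.
We maintain a growing collection of paths of length at most $\delta$ in $G_0$, called \emph{hops}.
It is closed under subpaths, and initially consists of the vertices and edges.

\paragraph{Chopping.}
We process a family of disjoint connected sets of $G_0$ as follows.
Choose a root in each set $U$.
For $a\in U$, let $\psi(a)$ be the least number of hops inside $U$ that concatenate to a walk from the root to $a$.
Apply Lemma~\ref{lem:two} to the disjoint union of the graphs $G_0[U]$, with
\[
X=\{a:\psi(a)\equiv0\bmod 4\},\qquad Y=\{a:\psi(a)\equiv2\bmod 4\}.
\]
If it returns a path, add the path and its subpaths to the hops, recompute $\psi$, and repeat.
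The ends of that path differed by at least $2$ in $\psi$, so some value of $\psi$ decreases, and none increases.
Hence after at most $N^2$ repetitions we obtain a purchase.
Add it to $x$, and fix $\psi$.

The \emph{$m$-th band} of $U$ is $\{a\in U:|\psi(a)-2m|\le1\}$.
On a connected unblocked subset of $U$, the values of $\psi$ form an interval of integers with at most one even member.
So the subset lies in a band.
The components of all even-numbered bands form a new family of disjoint connected sets, and so do the components of all odd-numbered bands.

Start with the components of $G_0$, and recurse on both new families, for $h$ rounds.
Fewer than $2^h$ families are processed, which gives the claimed cost and running time.
Every unblocked path lies in the last set of a chain $U_0\supseteq U_1\supseteq\dots\supseteq U_h$.
Here $U_i$, for $i<h$, has a root $\rho_i$ and a function $\psi_i$, and $U_{i+1}$ is a component of $\{a\in U_i:\lambda_i\le\psi_i(a)\le\lambda_i+2\}$ for some $\lambda_i$.

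Let $\dist_i$ count hops inside $U_i$, using the hops known when $\psi_i$ was fixed.
Let $\dist$ count hops in $G_0$, using the final collection, so that $\dist\le\dist_i$.
By subadditivity of $\len$, it remains to show that $U_h$ has diameter at most $82h^2$ under $\dist$.

\paragraph{Descending Paths.}
Let $a\in U_i$ have $\psi_i(a)=k\ge1$, and consider the last hop of a shortest walk from $\rho_i$ to $a$.
As subpaths of hops are hops, all its vertices have value $k$ or $k-1$.
Follow it backwards from $a$ to the first vertex of value $k-1$, and repeat.
This gives a \emph{descending path} from $a$ to $\rho_i$.
Along it $\psi_i$ never increases, and the vertices of each positive value, together with the next vertex, form a hop.

\paragraph{Bounding the Diameter.}
Greedily choose vertices of $U_h$ that have $\dist>20h$ from each other and from $\rho_0,\dots,\rho_{h-1}$.
If fewer than $h$ are chosen, then the connected set $U_h$ is covered by fewer than $2h$ balls of radius $20h$.
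Its diameter is then at most $2h(40h+1)\le82h^2$.
So suppose that $a_1,\dots,a_h$ are chosen.
Then $\lambda_i+2\ge\psi_i(a_1)>20h$, and hence $\lambda_i\ge8$ for all $i$.
We construct a $K_{h,h}$ minor, which is impossible because it contains a $K_h$ minor.

We keep $h$ \emph{anchors}, initially $a_1,\dots,a_h$, and perform steps $i=h-1,\dots,0$.
At the start of step $i$ the anchors lie in $U_{i+1}$.
Take a descending path in $U_i$ from each anchor, and call its part with $\psi_i\ge\lambda_i-7$ a \emph{tail}.
Let $B_i$ be the union of the remaining parts of the $h$ paths.
Move each anchor to a vertex of its tail with $\psi_i=\lambda_i-4$.
At the end, let $A_l$ be the union of the $h$ tails of the $l$-th anchor.

Each $B_i$ is connected through $\rho_i$ and lies in $U_i\setminus U_{i+1}$, so these sets are disjoint.
Each $A_l$ is connected.
A tail consists of at most $10$ hops, so $A_l$ lies within distance $10h$ of $a_l$, and these sets are disjoint too.
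Every $A_l$ is adjacent to every $B_i$.

It remains to check that a tail of step $i$ avoids every $B_j$.
For $j<i$ this holds because the tail lies in $U_i\subseteq U_{j+1}$.
For $j=i$ it holds by the values of $\psi_i$.
Let $j>i$, so that $B_j\subseteq U_{i+1}$.
The tail starts at an anchor with $\psi_{i+1}=\lambda_{i+1}-4$, whereas on $B_j$ we have $\psi_{i+1}\le\lambda_{i+1}-8$ or $\psi_{i+1}\ge\lambda_{i+1}$.
So this anchor has $\dist_{i+1}\ge4$ from $B_j$.
The initial part of the tail with $\psi_i\ge\lambda_i$ stays in the band, and hence in its component $U_{i+1}$.
It consists of at most $3$ hops, all known before $\psi_{i+1}$ was fixed, so it avoids $B_j$.
The rest of the tail lies outside $U_{i+1}$.
This completes the proof of Lemma~\ref{lem:dec}.

\subsection{The Algorithm}

\paragraph{Linear Program.}
For a target result $\alpha\ge0$, the program $\mathrm{LP}(\alpha)$ asks for a fractional purchase $y$ with
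\begin{align}
\vol(y)&\le b^2R,\label{eq:budget}\\
\sum_{v\in S}g_{uv}\big(1-\len(P_v)\big)&\le\alpha.\label{eq:route}
\end{align}
There is a constraint~\eqref{eq:route} for each $u\in V$, each $S\subseteq V$, and each choice of $u$-$\hat v$ paths $P_v$ in $G'$ for $v\in S$.
In the max model we only include those with $|S|=1$.

The program is feasible whenever $\alpha>\optm(R)$.
To see this, take a mixed strategy with expected resource at most $R$ and result at most $\alpha$.
Turn it into a random purchase by Lemma~\ref{lem:trans}(i), and let $y$ be the induced fractional purchase.
If $P_v$ is not blocked, then it has no secured vertex, and the attack at $u$ damages $v$.
By~\eqref{eq:random}, this happens with probability at least $1-\len(P_v)$, and~\eqref{eq:budget} holds.
So the left-hand side of~\eqref{eq:route} is at most the expected gain at $u$.

\paragraph{Rounding or Cutting.}
We use the round-or-cut method~\cite{CFLP00}.
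Let $\epsilon:=\varepsilon/3$.
Given a point $y$, first check~\eqref{eq:budget} and the linear constraints that define a fractional purchase.
If they hold, apply Lemma~\ref{lem:dec} and then Lemma~\ref{lem:trans}(ii).
This gives a pure strategy with resource $O_h(\varepsilon^{-1}\log n)R$.
We accept it if its result is at most $\alpha/(1-\epsilon)$.

Otherwise an attack at some $u$ gains more than $\alpha/(1-\epsilon)$.
For each $v\in S_u$ there is an unblocked $u$-$\hat v$ path, so Lemma~\ref{lem:dec} provides a $u$-$\hat v$ path $P_v$ with $\len(P_v)\le\epsilon$.
These paths give a violated constraint~\eqref{eq:route}.
We take $S=S_u$ in the sum model, and a most valuable node of $S_u$ in the max model.

Run the ellipsoid method with this routine.
Every constraint has polynomial encoding length.
If each queried point is answered by a violated constraint, the method certifies infeasibility in polynomial time~\cite{GLS88}.
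So if $\mathrm{LP}(\alpha)$ is feasible, some strategy is accepted in polynomial time.

\paragraph{Choosing the Target.}
We may assume that some value is positive, and let $g_{\min}$ be the smallest such value.
Try $\alpha_i:=(1+\epsilon)^ig_{\min}/2$ for $i=0,1,\dots$, up to the first one that exceeds $\sum_{u,v}g_{uv}$, and return the best accepted strategy.
If $\optm(R)<\alpha_0$, its result is at most $\alpha_0/(1-\epsilon)<g_{\min}$, and hence is $0$.
Otherwise the first $\alpha_i$ above $\optm(R)$ gives a result of at most
\[
\frac{1+\epsilon}{1-\epsilon}\,\optm(R)\le(1+\varepsilon)\optm(R).
\]

In the max model, $\opt(R)$ is $0$ or one of the values $g_{uv}$.
For each such candidate $\alpha$, set all values that are at most $\alpha$ to zero, and run the algorithm with $\varepsilon=1$.
For $\alpha=\opt(R)$ the modified instance has optimum $0$.
So the returned strategy has result $0$ there, and result at most $\opt(R)$ in the original instance.
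This completes the proof of Theorem~\ref{th:alg}.

\paragraph{Upper Bound on the Flow-Cut Gap.}
Take a mixed strategy that intercepts each harmful route with probability at least $1/2$.
By Lemma~\ref{lem:trans}(i) and~\eqref{eq:random}, it induces $y$ with $\vol(y)\le b^2\,\mathbb{E}|r|$ such that every $u$-$\hat v$ path with $g_{uv}>0$ has length at least $1/2$.
Lemma~\ref{lem:dec} with $\epsilon=1/3$ therefore blocks all these paths.
With Lemma~\ref{lem:trans}(ii), this proves the first part of Theorem~\ref{th:gap}.

\subsection{Integrality Gap}

We construct label cut instances in which each label has a \emph{length} as well as a cost.
The length of a path is the total length of its distinct labels.
The \emph{volume} is the sum, over all labels, of cost times length.

\begin{lemma}\label{lem:gap}
	For every $k\ge1$ there is an instance $H_k$ with at most $8^k$ edges and volume at most $32/k$, in which all $s$-$t$ paths have length at least $1$ and all label cuts have cost at least $1$.
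	The network $\mathcal{N}(H_k)$ has a tree decomposition of width at most $6$ with $s$ and $t$ in a common bag.
\end{lemma}

\paragraph{The Gadget.}
Let $m=2^p\ge8$, and let $\nu(i)$ be the largest power of $2$ that divides $i$.
The gadget is a multigraph on the nodes $s=u_0,u_1,\dots,u_{m-1}$ and $v_1,\dots,v_{m-1},v_m=t$.
It has the following edges.
\begin{itemize}
	\item \emph{Tree edges} $u_{i-\nu(i)}u_i$ and $v_iv_{i+\nu(i)}$ of \emph{size} $\nu(i)$, for $1\le i<m$.
	\item \emph{Links} of size $1$: the edges $su_1$ and $v_{m-1}t$, and $v_{i-1}u_i$ for $2\le i<m$.
	\item \emph{Shared edges} $u_iv_i$, for $1\le i<m$.
\end{itemize}
Each tree edge and each link has its own label, whose cost and length equal its size.
The shared edges have one common label $\star$, of cost $2$ and length $2$.

Every $s$-$t$ path has length at least $m+2$.
Give $u_i$ and $v_i$ potential $i$.
The potential changes by the size along each tree edge or link, and by $0$ along shared edges.
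So a path that uses $\star$ has length at least $m+2$.
For a path that avoids $\star$, give $v_i$ potential $i+2$ instead.
The change along each tree edge or link still equals its size in absolute value, and $t$ now has potential $m+2$.

Every label cut costs at least $m$.
Regard sizes as capacities.
The edge $u_{i-\nu(i)}u_i$ lies on the tree path from $s$ to $u_j$ exactly when $i\le j<i+\nu(i)$.
The edge $v_iv_{i+\nu(i)}$ lies on the tree path from $v_j$ to $t$ exactly when $i-\nu(i)<j\le i$.
So the trees can simultaneously carry one unit from $s$ to each $u_j$, and one unit from each $v_j$ to $t$, for $1\le j<m$.
If $\star$ is not in the cut, the shared edges have unlimited capacity.
We then send $m-1$ units through the trees and the shared edges, and one more along $s,u_1,v_1,u_2,\dots,v_{m-1},t$ using the links.
If $\star$ is in the cut, it costs $2$, and we can still send $m-2$ units through the trees and the links from $u_i$ to $v_{i-1}$.

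For $1\le j\le p$ there are $2^j$ tree edges of size $m/2^j$, and there are $m$ links.
So there are at most $2^{j+1}$ edges of size $m/2^j$.
Their volume is $\mu_jm^2$, where $\mu_j=2^{-j}$ for $j<p$ and $\mu_p=2^{1-p}$.
Note that $\sum_j\mu_j=1$ and $\sum_jj\mu_j\le2$.
Thus the gadget has volume only $m^2+4$, while the product of the two lower bounds is $m^2+2m$.

\paragraph{Recursion.}
For $k\le32$, let $H_k$ be one edge of cost and length $1$.
For $k>32$, take the gadget with $k/8<m\le k/4$.
Replace each edge of size $m/2^j$ by a copy of $H_{k-j}$ with fresh labels, whose costs and lengths are multiplied by $m/2^j$.
Crossing a copy takes length at least $m/2^j$, and separating its terminals costs at least $m/2^j$.
So both lower bounds remain valid.
Divide all lengths by $m+2$ and all costs by $m$ to obtain $H_k$.

By induction, $H_k$ has at most $m+\sum_j2^{j+1}8^{k-j}\le m+\frac23\cdot8^k\le8^k$ edges.
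Since $j\le p\le k/2$, we have $\frac1{k-j}\le\frac1k(1+\frac{2j}k)$.
Hence the volume is at most
\[
\frac{1}{m(m+2)}\Big(4+m^2\sum_j\frac{32\mu_j}{k-j}\Big)
\le\frac{32}{k}\cdot\frac{m^2+4m^2/k+k/8}{m^2+2m}\le\frac{32}{k}.
\]

\paragraph{Treewidth.}
For a single edge, one bag of four nodes suffices.
In the gadget, make a bag for each $1\le i<m$.
It contains the label node of $\star$ and the at most six nodes with index $i-\nu(i)$, $i$ or $i+\nu(i)$.
Arrange the bags in the binary tree of the dyadic intervals $[i-\nu(i),i+\nu(i)]$.
The bags containing a given node form a subtree, and the root contains $s$ and $t$.
The ends of every gadget edge share a bag; for a link it is the bag of the odd index.
For each shared edge, attach a bag with its ends, its gate and the label node.
For each other edge, attach the decomposition of its copy, by a bag that contains both terminals.
This proves Lemma~\ref{lem:gap}.

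\paragraph{The Gap.}
The network $\mathcal{N}(H_k)$ has $n\le4\cdot8^k$ nodes, and $\Rall\ge1$ by Section~\ref{sec:hard}.
Independently for each label $\ell$, place $k_\ell$ on its label node with probability equal to the length of $\ell$, capped at $1$.
The expected resource is at most $32/k$, and each harmful route is intercepted with probability at least $1-1/e>1/2$.
Thus $\Rall/\Reach\ge k/32=\Omega(\log n)$, which completes the proof of Theorem~\ref{th:gap}.
Doubling the induced fractional purchase and capping it at $1$ shows that $\mathrm{LP}(0)$ is feasible for $R=64/k$.
So the LP has integrality gap $\Omega(\log n)$ on $K_8$-minor-free networks.

\section{Conclusion}

We have shown that a cascading attack can be contained with shared resources on any network that excludes a fixed minor, at the price of a logarithmic increase in resource.
For $h\ge8$, this factor is also the worst-case gap on $K_h$-minor-free networks between intercepting each route with probability $1/2$ and intercepting all routes.

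Two questions remain open.
Our gap instances are not planar, and we do not know whether the gap is constant on planar networks.
We also do not know whether a stronger relaxation achieves constant resource augmentation on all minor-free networks.

\end{document}
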